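\documentclass{article}

\usepackage[a4paper,top=3.0cm,bottom=2.0cm,left=2.0cm,right=2.0cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A sharp threshold for tracking scalar expanding dynamics with the ensemble transform filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A particle filter that only reweights and resamples needs an ensemble of size exponential in $n$ to follow an expanding deterministic system for $n$ assimilation cycles. The ensemble transform (ET) filter creates new members by optimal transportation. We determine when this removes the exponential cost, for scalar expanding models with a Gaussian prior and direct Gaussian observations. The models include unstable linear maps and lifts of expanding circle maps. The filter uses the monotone optimal coupling, with no inflation and no added noise. If the Lyapunov exponent per cycle exceeds $1/2$, exponentially many members remain necessary. If it is below $1/2$, then quasi-polynomially many members keep the error polylogarithmic in $n$ over all $n$ cycles, with high probability. The constant $1/2$ is the convergence rate of a random bisection, which the transform performs next to the reference solution.
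\end{abstract}

\noindent {\bf AMS(MOS) subject classifications.} 65C05, 62M20, 93E11, 60G35, 37E05

\section{Introduction}

This paper deals with the long-time behavior of particle filters for deterministic models. Resampling can only delete and duplicate the $M$ trajectories launched at the initial time. Under expanding dynamics, all of them separate from the reference solution after a time proportional to $\log M$. The usual remedy is artificial noise \citep{gordon93}. \cite{reich13} replaced resampling by a deterministic ensemble transform (ET), obtained from a discrete optimal transportation problem, and applied it to a chaotic differential equation. Its analysis members are convex combinations of the forecast members, so the ET filter launches new trajectories by itself. We ask whether it does so fast enough to keep up with the instability.

The available theory concerns other regimes. Consistency as $M\to\infty$ over a fixed number of steps is studied by \cite{reich13} and \cite{myers21}, and by \cite{corenflos21} for an entropic variant. \cite{jorgensen26} treat a different class of transport filters over a fixed horizon. \cite{li26} bound the one-step error of a transport scheme designed to create new particles. Classical time-uniform bounds for particle filters rely on mixing model noise \citep{delmoral01}, while \cite{broecker17} and \cite{crisan23} address the stability of the exact filter under unstable dynamics. In practice the ET filter underestimates the spread and is run with inflation or rejuvenation \citep{chustagulprom16,acevedo17}. We are not aware of an earlier proof that the transform alone outlasts resampling.

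We answer the question for scalar expanding maps with Lyapunov exponent $\lambda$ per cycle, under assumptions (A1) and (A2) below. The prior is Gaussian, the state is observed with Gaussian errors, and the transform uses the monotone coupling. Every resampling filter with $M\le e^{(\lambda-\varepsilon)n}$ members has diverged by time $n$, with high probability. For the ET filter there is a phase transition.
\begin{itemize}
\item If $\lambda>1/2$ and $M\le e^{(\lambda-1/2-\varepsilon)n}$, then with high probability every member is exponentially far from the reference solution at time $n$ (Theorem \ref{thm:div}).
\item If $\lambda<1/2$, there is a constant $b$ such that any $M\ge \exp((\log n)^b)$ keeps the root mean square (RMS) error below $(\log n)^b$ at all times up to $n$, with high probability (Theorem \ref{thm:track}).
\end{itemize}
Splitting each observation into more than $2\lambda$ pieces moves any of these models into the second regime (Corollary \ref{cor}).

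The paper is organized as follows. Section \ref{sec2} describes the models and the filter. Section \ref{sec3} shows that the transform cuts the gaps of the ensemble at nearly uniform random points. Divergence for $\lambda>1/2$ is proved in Section \ref{sec4}. Section \ref{sec5} measures how members multiply near the reference solution, and Section \ref{sec6} uses this to prove tracking for $\lambda<1/2$.

\section{Sequential data assimilation and the ensemble transform method} \label{sec2}

Consider a reference solution and observations
\[
X_t=f_t(X_{t-1})\in\mathbb{R},\qquad y_t=X_t+\xi_t,\qquad t=1,2,\ldots
\]
The initial value $X_0$ has a non-degenerate Gaussian probability density function (PDF) $\pi_0$. The errors $\xi_t$ are centered Gaussians with a common positive variance, independent of each other and of $X_0$. We rescale so that this variance is one, and denote their PDF by $\varphi$. Write $\Phi_{s,t}=f_t\circ\cdots\circ f_{s+1}$ and $J_{s,t}=\Phi_{s,t}'(X_s)$, and let $|S|$ be the Lebesgue measure of a set $S$. We assume the following throughout.
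\begin{itemize}
\item[(A1)] The sequence $f_t$ is periodic in $t$. Each $f_t$ is $C^2$ with $f_t'\ge1$, and both $f_t''$ and $f_t(x)-\kappa_tx$ are bounded for some constant $\kappa_t$. The derivative of the map over one period has infimum larger than one.
\item[(A2)] There is a number $\lambda$ such that for each $\eta>0$ there are $c,C>0$ with
\[
\big|\{x\in I: |\log\Phi_{s,s+j}'(x)-\lambda j|>\eta j\}\big|\le Ce^{-cj}
\]
for all $s,j$ and all unit intervals $I$.
\end{itemize}

{\sc Example.} {\it The equation $\dot x=\mu x$ with $\mu>0$, observed in intervals $\Delta t_{\rm obs}$, satisfies both assumptions with $\lambda=\mu\Delta t_{\rm obs}$. The threshold corresponds to a growth factor $\sqrt e$ per cycle.}

{\sc Example.} {\it Let $f_t=f$ be the lift of an orientation-preserving, uniformly expanding $C^2$ circle map, and let the lifted variable be observed. Then (A1) holds with $\kappa_t$ equal to the degree. Assumption (A2) is the standard large deviation bound \citep{young90}, with $\lambda$ the Lyapunov exponent of the absolutely continuous invariant measure.}

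\medskip
The letters $c,C$ denote positive constants that may change from line to line and never depend on $M$ or on time. Let $\kappa$ be the geometric mean of the $\kappa_t$ over a period. By (A1) there are $A\ge a>1$ such that
\begin{align}
ca^{t-s}\le \Phi_{s,t}'&\le A^{t-s}, \label{expand}\\
|\log\Phi_{s,t}'(x)-\log\Phi_{s,t}'(x')|&\le C|\Phi_{s,t}(x)-\Phi_{s,t}(x')|, \label{distort}\\
c\kappa^{t-s}\le|\Phi_{s,t}(I)|&\le C\kappa^{t-s}\qquad\mbox{if }|I|=1. \label{large}
\end{align}
The distortion bound (\ref{distort}) follows by summing a geometric series. For (\ref{large}), use (\ref{expand}) and $|f_t(I)|=\kappa_t|I|+O(1)$. Assumption (A2) then gives $\log\kappa\ge\lambda>0$, and also $n^{-1}\log J_{0,n}\to\lambda$ in probability.

The filter starts from $M$ independent samples of $\pi_0$, independent of everything else, and we put $L=\log M$. At step $t$ the previous analysis ensemble is mapped by $f_t$ to the forecast ensemble $x_1^f\le\cdots\le x_M^f$. With $z_i=x_i^f-X_t$, the importance weights, normalized to have sum $M$, are
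\begin{equation}\label{weights}
W_i=\frac{\varphi(y_t-x_i^f)}{\bar\varphi_t}=\exp\left(u_t+\xi_tz_i-\frac{z_i^2}{2}\right),\qquad
\bar\varphi_t=\frac1M\sum_{i=1}^M\varphi(y_t-x_i^f),\qquad u_t=\log\frac{\varphi(\xi_t)}{\bar\varphi_t}.
\end{equation}
Let $G_i=W_1+\cdots+W_i$. The ET analysis ensemble is
\begin{equation}\label{ET}
x_j^a=\sum_{i=1}^Mp_{ij}x_i^f,\qquad p_{ij}=\big|[G_{i-1},G_i]\cap[j-1,j]\big|.
\end{equation}
The matrix $(p_{ij}/M)$ is the monotone solution of the linear program of \cite{reich13}. It is the only solution if the members are distinct, and we also use it when some coincide. The analysis ensemble is ordered, lies in $[x_1^f,x_M^f]$, and has the weighted forecast mean as its mean. Its RMS error is
\[
{\cal E}_t=\Big(\frac1M\sum_{j=1}^M(x_j^a-X_t)^2\Big)^{1/2}.
\]

Let ${\cal Y}_t$ be generated by the initial ensemble and $y_1,\ldots,y_t$, and let ${\cal F}_t$ be generated by ${\cal Y}_t$ and $X_0$. Given ${\cal F}_{t-1}$, the only randomness in step $t$ is $\xi_t$. Given ${\cal Y}_t$, the ensemble is known and $X_t$ has the exact posterior PDF $\pi_t$. We need both points of view.

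\begin{lemma}\label{lem:post}
There are random variables $\Xi_t$ with Gaussian tails, uniformly in $t$, such that $\pi_t(X_t)\le e^{\Xi_t}$ and
\begin{equation}\label{loglip}
|\log\pi_t(x)-\log\pi_t(X_t)|\le\Xi_t|x-X_t|\qquad\mbox{for }|x-X_t|\le A.
\end{equation}
If a ${\cal Y}_t$-measurable random set $S$ satisfies $|S|\le\varepsilon$, then $\PP(X_t\in S)\le C\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
Let $x_0,\ldots,x_t=x$ be the trajectory ending at $x$. Then $\pi_t(x)$ is proportional to
\[
\pi_0(x_0)\,\Phi_{0,t}'(x_0)^{-1}\prod_{r\le t}\varphi(y_r-x_r),
\]
and $|x_r-X_r|\le Ca^{r-t}|x-X_t|$. Together with (\ref{distort}), this gives (\ref{loglip}) with $\Xi_t=C(1+|X_0|+\sum_{r\le t}a^{r-t}|\xi_r|)$. Integration over a unit interval gives $\pi_t(X_t)\le e^{\Xi_t}$. For the last claim, distinguish whether or not $\pi_t(X_t)\le\varepsilon^{-1/2}$.
\end{proof}

For comparison, consider any filter that only reweights and resamples, with $M\le e^{(\lambda-\varepsilon)n}$. With probability tending to one, all initial members are at distance at least $e^{-\varepsilon n/4}/M$ from $X_0$. By (\ref{distort}) and (A2), their distances from the reference solution exceed one at time $\lceil(1-\varepsilon/(4\lambda))n\rceil$. By (\ref{expand}), they exceed $e^{cn}$ at time $n$.

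\section{The transform step as a random bisection} \label{sec3}

Gap $i$ of an ordered ensemble is the open interval between members $i$ and $i+1$. Its length, which may be zero, is denoted by $g_i$. The gap containing $X_t$ is called the reference gap.

\begin{lemma}\label{lem:basic}
The transform (\ref{ET}) has the following properties.
\begin{itemize}
\item[(a)] The number of analysis members in an interval differs by at most $2$ from the total weight of the forecast members in it.
\item[(b)] The gap lengths satisfy $g_j^a=\sum_ig_i^f(1-|G_i-j|)_+$.
\item[(c)] Let $G_i=j-1+\vartheta$ with $j$ an integer and $0\le\vartheta<1$. Analysis members with index below $j$ are at most $x_i^f$, and those with index above $j$ are at least $x_{i+1}^f$. If $W_i,W_{i+1}\ge2$, then
\[
x_{j-1}^a=x_i^f,\qquad x_j^a=\vartheta x_i^f+(1-\vartheta)x_{i+1}^f,\qquad x_{j+1}^a=x_{i+1}^f.
\]
\item[(d)] For $t\ge1$ we have ${\cal E}_t^2\le4(u_t+\xi_t^2)$ and $u_{t+1}\le A^2{\cal E}_t^2+\xi_{t+1}^2$.
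\end{itemize}
\end{lemma}

\begin{proof}
The member $x_j^a$ is the average over $[j-1,j]$ of the non-decreasing step function that equals $x_i^f$ on $(G_{i-1},G_i]$. This gives (a), (c) and
\begin{equation}\label{clamp}
x_j^a=x_1^f+\sum_ig_i^f\min\{1,(j-G_i)_+\},
\end{equation}
from which (b) follows. By Jensen's inequality and (\ref{weights}),
\[
e^{{\cal E}_t^2/4}\le \frac1M\sum_iW_ie^{z_i^2/4}\le e^{u_t+\xi_t^2}.
\]
At step $t+1$, Jensen's inequality gives $u_{t+1}\le M^{-1}\sum_i(z_i^2/2-\xi_{t+1}z_i)$, which completes (d).
\end{proof}

Thus each gap is cut at most once per step. The observation error makes the position of the cut random. The next lemma uses the classical fact that a PDF of small total variation is nearly uniform modulo one \citep{engel92}.

Condition on ${\cal F}_{t-1}$, fix a forecast gap $i$ of length $g$, and regard $G=G_i$ as a function of $\xi=\xi_t$. Let $\bar z_-$ and $\bar z_+$ be the weighted means of the $z_j$ over $j\le i$ and $j>i$, and put $D=\bar z_+-\bar z_-\ge g$. Both the gap and the analysis mean lie in $X_t+[\bar z_-,\bar z_+]$. Differentiation gives
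\begin{equation}\label{logit}
\frac{d}{d\xi}\log\frac{G}{M-G}=-D.
\end{equation}
For $\varepsilon,K>0$ define the event ${\cal A}(\varepsilon,K)=\{D\ge\varepsilon,\ K\le G\le M-K\}$.

\begin{lemma}\label{lem:cut}
Let $\gamma=1+C/(\varepsilon K)$, where $C$ is a sufficiently large absolute constant. The law of the fractional part of $G$, restricted to ${\cal A}(\varepsilon,K)$, has density at most $\gamma$. If $g>0$ and $S$ is a Borel subset of the gap, then the probability that ${\cal A}(\varepsilon,K)$ holds and $S$ contains an analysis member is at most $\gamma|S|/g$.
\end{lemma}

\begin{proof}
We may assume that the members are not all equal, so that $G$ is strictly decreasing. By (\ref{logit}), the restricted density of $G$ is bounded by
\[
q(G)=\frac{\varphi(\xi)}{\max(D,\varepsilon)}\left(\frac1G+\frac1{M-G}\right)1_{[K,M-K]}(G),
\]
extended by zero outside the range of $G$. Moreover $\int q\le1$.

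Write $D=(\bar z_+-z_i)+(z_i-\bar z_-)$. Both terms are non-negative and monotone in $\xi$. Hence the total variation of $1/\max(D,\varepsilon)$ is at most $2\int_0^\infty\max(x,\varepsilon)^{-2}dx=4/\varepsilon$, and that of $q$ is at most $C/(\varepsilon K)$. Therefore $\sum_jq(\theta_j)\le\gamma$ for any choice of points $\theta_j\in[j-1,j]$. The first claim follows.

While $G\in(j-1,j)$, only $x_j^a$ can lie in the gap. All partial sums in (\ref{clamp}) are non-increasing in $\xi$, so $x_j^a$ decreases as a function of $G$ with slope at least $g$ in absolute value. The density of the cut at any point of the gap is thus bounded by a sum $\sum_jq(\theta_j)/g$.
\end{proof}

Let $g^-$ and $g^+$ be the distances from $X_t$ to the endpoints of the reference gap. A uniform cut multiplies $g^-g^+$ by a uniform variable on $[0,1]$, whose logarithm has mean $-1$. This is the familiar rate of random bisection and of random binary search trees \citep{devroye86}. The dynamics increases $\log(g^-g^+)$ at rate $2\lambda$, which suggests the threshold $\lambda=1/2$.

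\section{Filter divergence above the threshold} \label{sec4}

Let $T$ be the first time at which $X_t\notin(x_1^a,x_M^a)$. From then on the reference solution stays outside the ensemble, and no analysis step reduces its distance from the ensemble. We first show that a reference gap of macroscopic size is likely to lead to such an exit.

\begin{lemma}\label{lem:exit}
Let $\lambda>1/2$ and $\varepsilon>0$. There are $c_\varepsilon,C_\varepsilon>0$ such that, if $t<T$ and $\min(g^-,g^+)\ge\varepsilon$ after step $t$, then
\[
\PP\big(T\le t+C_\varepsilon\log(L+2)\mid{\cal F}_t\big)\ge c_\varepsilon.
\]
\end{lemma}

\begin{proof}
Apply the notation of Lemma \ref{lem:cut} to the reference gap of a forecast ensemble. If $G<1/2$, the smallest analysis member exceeds the reference value by at least $g^+/2-GD$. In the absence of an exit we thus have $GD\ge g^+/2$, and $|dG/d\xi|\ge3g^+/8$ by (\ref{logit}). Since $G$ is monotone,
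\begin{equation}\label{noexit}
|\{\xi: G<1/2\mbox{ and there is no exit}\}|\le2/g^+.
\end{equation}
The symmetric bound holds for $M-G<1/2$.

We first make both distances large. Fix a small $\delta>0$, and choose $K$ so that the constant of Lemma \ref{lem:cut} satisfies $\gamma(1-\delta)\le1-3\delta/4$. If ${\cal A}(\varepsilon,K)$ has probability at least $1-\delta/4$, then with probability at least $\delta/2$ the analysis step preserves a fraction $1-\delta$ of both distances. Otherwise we may assume by symmetry that $G\le\min(K,M/2)$ with probability at least $\delta/8$. Then (\ref{logit}) gives $G<1/2$ for all $\xi$ above a constant, and by (\ref{noexit}) an exit has probability bounded below. For small $\delta$, the expansion over a period outweighs the factors $1-\delta$. Hence, for any fixed $R_1$, with probability bounded below we reach either an exit or $\min(g^-,g^+)\ge R_1$ in a bounded number of steps.

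Now start from $\min(g^-,g^+)\ge R_1$. Put $\Psi=(g^-)^{-p}+(g^+)^{-p}$ with $0<p<1$, and ${\cal A}={\cal A}(g,1/2)$. Suppose that $\min(g^-,g^+)\ge R_0$ before step $r$. The forecast multiplies $\Psi$ by at most $\kappa_r^{-p}(1+C/R_0)$. By Lemma \ref{lem:cut}, the expected increase of $\Psi$ on ${\cal A}$ in the analysis step is at most
\[
\Big(1+\frac C{R_0}\Big)\frac p{1-p}\,\frac{(g^-)^{1-p}+(g^+)^{1-p}}{g^-+g^+}\le\Big(1+\frac C{R_0}\Big)\frac p{2(1-p)}\Psi.
\]
Since $\log\kappa>1/2$, we can take $p$ small and then $R_0$ large so that the resulting factors over $j$ steps have product at most $Ce^{-2cj}$.

By Markov's inequality, and for $R_1$ large, the probability that $\min(g^-,g^+)$ falls below $R_0e^{cj/p}$ at some step $j$ before ${\cal A}$ has failed is at most $1/4$. As long as this does not happen, (\ref{noexit}) shows that ${\cal A}$ fails without an exit with total probability at most $C/R_0\le1/4$. Finally, $|\log(G/(M-G))|\le L+1$ on ${\cal A}$, so (\ref{logit}) gives $\PP({\cal A})\le C(L+1)/g$. This is at most $1/4$ after $C\log(L+2)$ steps. An exit has therefore occurred by then with probability at least $1/4$.
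\end{proof}

\begin{theorem}\label{thm:div}
In the setting of Section \ref{sec2}, assume (A1) and (A2) with $\lambda>1/2$, and let $0<\varepsilon<\lambda-1/2$. There is $c>0$ such that the ET filter (\ref{ET}) with $M\le e^{(\lambda-1/2-\varepsilon)n}$ members satisfies
\[
\min_j|x_j^a-X_n|\ge e^{cn}
\]
at time $n$, with probability tending to one as $n\to\infty$.
\end{theorem}

\begin{proof}
It suffices to show that $\PP(T>n)\to0$ whenever $2L\le(2\lambda-1-\varepsilon)n$. Indeed, we can apply this at time $\lfloor(1-\varepsilon')n\rfloor$ for small $\varepsilon'>0$. By Lemma \ref{lem:post}, the distance from the ensemble is then at least $1/n$ with probability tending to one, and (\ref{expand}) gives the assertion.

Let $I_0$ be the component containing $X_0$ of the real line with the integers and the initial members removed. Let $I_t$ be the component containing $X_t$ of $f_t(I_{t-1})$ with the integers and the analysis members removed. Let $P_t\le1$ be the product of the distances from $X_t$ to the endpoints of $I_t$. Define $P_t^f$ in the same way for $f_t(I_{t-1})$, and put $Y_t=\log(P_t^f/P_t)\ge0$. By (A1),
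\begin{equation}\label{balance}
2\log J_{0,n}\le-\log P_0+\sum_{t=1}^n\big(Y_t+C|I_{t-1}|\big).
\end{equation}
The left-hand side is $2\lambda n+o(n)$ and $-\log P_0\le2L+o(n)$, in probability.

The interval $I_{t-1}$ is a cell of a ${\cal Y}_{t-1}$-measurable partition. Given ${\cal Y}_t$ and this cell, the law of $X_t$ is therefore $\pi_t$ conditioned on $f_t(I_{t-1})$. By (\ref{loglip}), the oscillation of $\log\pi_t$ there is at most $2A\Xi_t$. It follows as in Lemma \ref{lem:post} that $X_t$ is within $\delta|f_t(I_{t-1})|$ of an endpoint, or of one of the at most $A+2$ cut points, with probability at most $C\sqrt\delta$. In particular $\EE[Y_t^2]\le C$.

Choose $\varepsilon_1$ small, then an integer $K$ large, and then $\delta$ small. Call a step $t\le T$ ordinary if $|I_{t-1}|\le\delta$, if $f_t(I_{t-1})$ contains no integer, and if ${\cal A}(\varepsilon_1,K)$ holds for the reference gap. Lemma \ref{lem:cut} gives
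\[
\PP(t\mbox{ is ordinary and }Y_t>y\mid{\cal F}_{t-1})\le\gamma e^{-y}.
\]
By the weak law for martingale differences, the $Y_t$ of the ordinary steps sum to at most $\gamma n+o(n)$ in probability.

Call a step $t\le T$ wide if $X_{t-1}$ is at distance at least $\delta^2$ from both endpoints of $I_{t-1}$. By Lemma \ref{lem:exit}, the expected number of wide steps is $O(\log n)$. If a step $t\le T$ is neither ordinary nor wide, then either $|I_{t-1}|\le\delta$ and $Y_t=0$, or one of the following occurs:
\begin{itemize}
\item[(i)] $X_{t-1}$ is within $\delta|I_{t-1}|$ of an endpoint of $I_{t-1}$;
\item[(ii)] $X_t$ is within $A\delta$ of an integer, or of one of the $K+1$ smallest or $K+1$ largest analysis members;
\item[(iii)] $X_t$ is within $\varepsilon_1$ of the analysis mean.
\end{itemize}
Here (ii) covers a cut with $\min(G,M-G)<K$, by Lemma \ref{lem:basic}(c), and (iii) covers $D<\varepsilon_1$. Event (i) was estimated above. Events (ii) and (iii) are estimated by Lemma \ref{lem:post}, where only integers within $\delta^{-1/2}$ of $y_t$ matter, up to a Gaussian tail. Hence their total probability is at most a number $\theta$ that our choices make arbitrarily small, uniformly in $t$ and $M$.

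By the Cauchy--Schwarz inequality, the wide steps and the steps with (i)--(iii) contribute at most $Cn(\theta+o(1))^{1/2}$ in expectation to the sum in (\ref{balance}). We may assume $\gamma-1+C\delta\le\varepsilon/4$. On $\{T>n\}$ this contribution must then be at least $\varepsilon n/2$, apart from an event of vanishing probability. Thus $\limsup\PP(T>n)\le C\sqrt\theta/\varepsilon$, and we let $\theta\to0$.
\end{proof}

\section{Growth of the ensemble near the reference solution} \label{sec5}

The converse is harder, because an exact bisection is only guaranteed when the weights near $X_t$ are at least $2$. By (\ref{weights}) these weights are close to $e^{u_t}$, and $u_t$ is large when the forecast is poor. We must show that this feedback keeps $u_t$ under control.

Put $\Lambda_t=u_1+\cdots+u_t$. A group of members next to the reference solution grows by the factor $e^{\Lambda_t-\Lambda_s}$ between times $s$ and $t$, so it takes over the ensemble once $\Lambda$ has advanced by about $L$. Suppose that $m$ bisections occur while $\Lambda$ crosses an interval $I$. They refine the ensemble by a factor of about $e^{-m/2}$, which the dynamics needs $m/(2\lambda)$ steps to undo. We therefore expect $\Lambda$ to spend about $m/(2\lambda)$ steps in $I+L$. For $\lambda<1/2$ this spreads large increments over more and more steps.

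To make this precise, fix a horizon $n$ and put
\[
\ell=\lceil(\log n)^2\rceil,\qquad H=\ell^{Q'},\qquad k=\lceil e^{4\ell}\rceil,\qquad k'=\lceil e^{7\ell}\rceil.
\]
We assume $L\ge H^5$. The integer $Q'\ge30$ will be fixed later. Constants $c,C$ do not depend on it, and $n$ is always large in terms of all fixed parameters. A time $t$ is called \emph{regular} if each of $(X_t-e^{-H^2},X_t)$ and $(X_t,X_t+e^{-H^2})$ contains at least $e^{H^2}$ analysis members.

\begin{lemma}\label{lem:good}
There is an event $E$ of probability at least $1-1/(4n)$ on which the following hold for $1\le t\le n$.
\begin{itemize}
\item[(E1)] $|X_0|$, $|\xi_t|$ and $\Xi_t$ are at most $C\sqrt{\log n}$.
\item[(E2)] $\Lambda_t-\Lambda_s\ge\log J_{s,t}-\ell$ for $0\le s\le t$.
\item[(E3)] The analysis mean is at distance at least $e^{-\ell}$ from $X_t$.
\item[(E4)] If at least $e^{H^2}$ analysis members lie within $e^{-2H^2}$ of $X_t$, then $t$ is regular.
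\item[(E5)] If $\log J_{0,t}\le L-10\ell$, then $\Phi_{0,t}$ maps at least $Me^{-\ell}/J_{0,t}$ initial members into $[X_t,X_t+1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Gaussian tail bounds give (E1) with probability at least $1-n^{-2}$. It remains to see that, for fixed times, (E1) holds and another condition fails with probability at most $e^{-c\ell}$.

Let $\bar p$ be the exact predictive density of $(y_{s+1},\ldots,y_t)$ given ${\cal Y}_s$. Bayes' formula yields
\[
\Lambda_t-\Lambda_s=\log J_{s,t}+\log\pi_t(X_t)-\log\pi_s(X_s)-\log\frac{\bar\varphi_{s+1}\cdots\bar\varphi_t}{\bar p}.
\]
The last fraction is a ratio of probability densities and has mean one. Also $\pi_s(X_s)\le e^{\Xi_s}$, and
\[
\PP\big(\pi_t(X_t)\le e^{-\ell/3},\ |X_t-y_t|\le\ell\big)\le2\ell e^{-\ell/3}.
\]
This proves (E2). Lemma \ref{lem:post} gives (E3).

For (E4), let $S$ be the set of points $x$ that have at least $e^{H^2}$ members within $e^{-2H^2}$, but fewer than $e^{H^2}$ in $(x-e^{-H^2},x)$. Two points of $S$ that are closer than $e^{-H^2}/2$ must be within $e^{-2H^2}$ of each other. Hence $|S\cap[y_t-\ell,y_t+\ell]|\le C\ell e^{-H^2}$, and Lemma \ref{lem:post} applies. The other side is symmetric.

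In (E5) the count is binomial given $X_0$. By (\ref{distort}) and (E1), its mean is at least $Mn^{-C}/J_{0,t}$, so Chebyshev's inequality suffices.
\end{proof}

The sum $\Lambda_t$ depends on the reference solution. We replace it by the non-decreasing, ${\cal Y}_t$-measurable \emph{clock}
\[
V_t=\max_{0\le s\le t}\ \sup_{x\in\mathbb{R}}\ \sum_{r=1}^s\log\frac{\varphi(y_r-\Phi_{0,r}(x))}{\bar\varphi_r}.
\]
Put $v_t=V_t-V_{t-1}$ and $\tau=\min\{t\ge1:v_t>H\}$. Our aim is to show that $\tau>n$. Let $\nu_t$ be the number of analysis members to the left of $X_t$, and write ${\cal A}_*={\cal A}(e^{-2\ell},k)$.

\begin{lemma}\label{lem:clock}
On $E$ the following hold for all times up to $n$.
\begin{itemize}
\item[(a)] We have $0\le V_t-\Lambda_t\le2\ell$. There is a constant $C_0\ge2$ such that $v_{t+1}+\ell\le C_0(v_t+\ell)$ for $t\ge1$. If $1\le t<\tau$, then ${\cal E}_t^2\le8H$, so at least $M/2$ members lie within $4\sqrt H$ of $X_t$.
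\item[(b)] Let $X_s$ belong to the closure of an interval. Suppose that its image at time $t\ge s$ has length $\rho_t$ and contains $N_t$ analysis members. If $\log\rho_t\le\ell^{1/3}$, then
\begin{equation}\label{upper}
N_t\le e^{\Lambda_t-\Lambda_s+\ell}(N_s+e^{2\ell}).
\end{equation}
Suppose that $N_s\ge k$, and that either $\rho_t\le1$, or else $\rho_s\le e^{-H^2/2}$ and $\rho_t\le\sqrt H$. Then
\begin{equation}\label{lower}
N_t\ge N_s\exp(\Lambda_t-\Lambda_s-\ell-C\rho_t^2).
\end{equation}
\item[(c)] Every time $s\ge1$ with $s+H^3<\min(\tau,n)$ is regular.
\item[(d)] If $t-1$ is regular and $|i-\nu_{t-1}|\le e^{H^2}/2$, then at step $t$ both $W_i$ and $W_{i+1}$ equal $e^{u_t}(1+O(\ell e^{-H^2}))$, and gap $i$ satisfies ${\cal A}_*$.
\item[(e)] If $V_{t-1}\le L-20\ell$, then $v_t\le7\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sum in the definition of $V_t$ equals $\Lambda_s+\sum_{r\le s}(\xi_rz_r-z_r^2/2)$, where now $z_r=\Phi_{0,r}(x)-X_r$. The terms with $|z_r|\ge C\sqrt{\log n}$ are negative, and the others sum to $O(\log n)$ by (\ref{expand}). Since (E2) gives $\Lambda_s\le\Lambda_t+\ell$, the first claim follows. The others follow from Lemma \ref{lem:basic}(d) and $|v_t-u_t|\le2\ell$.

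(b) By (\ref{weights}) and Lemma \ref{lem:basic}(a),
\[
e^{u_r-|\xi_r|\rho_r-\rho_r^2/2}N_{r-1}-2\le N_r\le e^{u_r+\min(\xi_r^2,|\xi_r|\rho_r)}N_{r-1}+2.
\]
On the right, the corrections to $u_r$ sum to at most $C(1+\log_+\rho_t)\log n\le\ell$. Iteration and (E2) give (\ref{upper}). On the left, the corrections up to time $r$ sum to at most $\ell/2+C\rho_r^2$. Let $\Gamma_r$ be the sum of the exponents on the left over steps $s+1,\ldots,r$. Then $\Gamma_r\ge-2\ell$ by (E2); when $\rho_r>1$, we use that $J_{s,r}\ge ce^{H^2/2}$. Hence $N_t\ge e^{\Gamma_t}(N_s-2ne^{2\ell})$, which gives (\ref{lower}).

(c) Apply (\ref{upper}) to the interval of radius $4\sqrt H$ around $X_{s+H^3}$. Its preimage at time $s$ is shorter than $e^{-2H^2}$ and contains at least $\frac12e^{L-H^4-3\ell}-e^{2\ell}\ge e^{H^2}$ members. Now use (E4).

(d) The $e^{H^2}$ nearest forecast members on each side lie within $Ae^{-H^2}$ of $X_t$. This gives their weights. Since $u_t\ge-\xi_t^2/2$, it also gives $\min(G_i,M-G_i)\ge k$. By (E3), $D\ge e^{-\ell}-Ae^{-H^2}$.

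(e) By (E2), the hypothesis of (E5) holds. Then (\ref{lower}) and $N_t\le M$ give $\Lambda_t\le\log J_{0,t}+3\ell$. Subtract the bound (E2) for $\Lambda_{t-1}$ and use (a).
\end{proof}

We describe the ensemble at a time $s$ through every $k$th member, $q_j=x_{jk}^a$. A \emph{block} is a non-empty interval $O=(q_j,q_{j+1})$, and its enlargement is $\hat O=[q_{j-1},q_{j+2}]$. A block contains fewer than $k$ members, and almost every point lies in at most three enlargements. At a regular time $s$, the block containing $X_s$ has $B:=|\hat O|\le2e^{-H^2}$. Given $s$, we say that a radius $\rho$ is \emph{filled} at time $t\ge s$ if the images under $\Phi_{s,t}$ of $[X_s-\rho,X_s)$ and $(X_s,X_s+\rho]$ each contain at least $k'$ analysis members.

The next lemma shows that the transform refines the ensemble over long stretches even when the weights are too small for exact bisections.

\begin{lemma}\label{lem:slow}
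After removing from $E$ an event of probability at most $2ne^{-\ell/2}$, the following holds on $E$. If $s\ge1$, $t=s+\ell^{10}$ and $t+H^3<\min(\tau,n)$, then the radius $Be^{-\ell/3}$ is filled at time $t$.
\end{lemma}

\begin{proof}
Fix $s$, and let ${\cal G}$ be the event that $E$ holds and $t+H^3<\min(\tau,n)$. On ${\cal G}$ all times in $[s,t]$ are regular. We refer to the reference solution and the ensembles as the environment.

Define an auxiliary random walk $i_s,\ldots,i_t$ on $\{0,\ldots,M\}$. Given $i_{r-1}=i$, round the number $G_i$ of step $r$ up or down so that $\zeta_r=i_r-G_i$ has mean zero. By Lemma \ref{lem:basic}(b), the length of gap $j$ at time $t$ is a sum over paths ending at $j$. Each path contributes the length of its initial gap, times its probability, times the factors by which the forecasts stretch the gaps it visits.

Put $Y_r=i_r-\nu_r$. By Lemmas \ref{lem:basic}(c) and \ref{lem:clock}(d), as long as $|Y_{r-1}|\le e^{H^2}/2$,
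\begin{equation}\label{walk}
Y_r=e^{u_r}\big(1+O(\ell e^{-H^2})\big)Y_{r-1}+\zeta_r+\omega_r,
\end{equation}
where $|\omega_r|\le1$ depends only on the environment. All forward increments of $\Lambda$ within $[s,t]$ lie in $[-\ell,H^2/8]$, and $\Lambda_t-\Lambda_s\ge c\ell^{10}$ by (E2). If $|Y_s|\ge k$, then (\ref{walk}) and the monotonicity of $G_i$ in $i$ give $|Y_t|>k'$. If $|Y_s|<k$, then $|Y_r|\le e^{H^2/4}$ throughout. Such a path starts in $\hat O$, and its stretching factors have product at most $2J_{s,t}$.

Start the walk in $\{|Y_s|<k\}$ with probabilities proportional to the gap lengths. The gaps at time $t$ with index within $k'$ of $\nu_t$ then have total length at most $2J_{s,t}B$ times the probability, given the environment, that $|Y_t|\le k'$. We claim that, under the joint law of walk and environment,
\begin{equation}\label{anti}
\PP({\cal G}\mbox{ and }|Y_t|\le k')\le2e^{-\ell}.
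\end{equation}
By Markov's inequality, the total length is then at most $2J_{s,t}Be^{-\ell/2}$, outside an event of probability $2e^{-\ell/2}$. With (\ref{distort}) and a union bound over $s$, this proves the lemma.

To prove (\ref{anti}), call step $r$ degenerate if the fractional part of $G_{i_{r-1}}$ lies outside $[\ell^{-3},1-\ell^{-3}]$. Given the past of walk and environment, Lemma \ref{lem:cut} bounds by $3\ell^{-3}$ the probability that a step is degenerate and its gap satisfies ${\cal A}_*$. Hence the probability that ${\cal G}$ holds with more than $\ell^8/8$ degenerate steps is at most $e^{-\ell}$.

Now fix an environment in ${\cal G}$ and define
\[
R_s=Y_s+\sum_{r=s+1}^te^{\Lambda_s-\Lambda_r}\omega_r,\qquad R_r=e^{u_r}R_{r-1}+\zeta_r.
\]
Then $e^{-\Lambda_r}R_r$ is a martingale, and $|R_t-Y_t|\le1$ by (\ref{walk}). Divide $(s,t]$ into $\ell^8$ pieces of length $\ell^2$. By (E2), each piece contains a time $r$ with $\Lambda_{r'}\ge\Lambda_r$ for all $r'\in[r,t]$. Select one such time in every second piece, omitting the last piece.

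If a selected step $r$ is not degenerate, then $|R_r|\ge1/2$ with conditional probability at least $\ell^{-3}$. Over the next $\ell^2$ steps, the increment of the martingale $e^{\Lambda_r-\Lambda_{r'}}R_{r'}$ has variance at most $\ell^2$. By Cantelli's inequality, with probability at least $c\ell^{-2}$ we then have
\[
|R_{r+\ell^2}|\ge\tfrac14e^{\Lambda_{r+\ell^2}-\Lambda_r}\ge e^{c\ell^2}.
\]
By (E2), the remaining rounding errors can offset at most $ne^\ell$ of this value, so $|Y_t|>k'$. If there are at most $\ell^8/8$ degenerate steps, this opportunity arises at least $\ell^8/4$ times. The probability of missing that many is at most $(1-c\ell^{-5})^{\ell^8/4}\le e^{-\ell}$.
\end{proof}

\section{Tracking below the threshold} \label{sec6}

We now assume $\lambda<1/2$ and fix $\eta>0$ with
\begin{equation}\label{eta}
(\lambda+\eta)(1+3\eta)<\tfrac12-\eta.
\end{equation}
A \emph{tick} in an interval $I$ is a time $t\ge1$ with $V_t\in I$. A \emph{trial} is a pair $(I,m)$ of an interval $I=[\alpha,\beta]$ with $\alpha>0$ and an integer $m$. It starts at time $s=\min\{t:V_t\ge\alpha\}$. With $d=|I|/\ell$, its successor is
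\[
I^+=[\alpha-\ell^2+L,\ \beta+d+L],\qquad m^+=\lceil(1+\eta)m\rceil.
\]
The trial \emph{fails} if $E$ holds, $\tau\le n$, $V_\tau>\sup I^+$, and $I$ contains at least $m$ ticks while $I^+$ contains fewer than $m^+$. It is \emph{admissible} if
\begin{equation}\label{admissible}
\ell^{13}\sqrt H\le|I|\le\ell H,\qquad C_1\log\frac{\ell^3H}{|I|}\le m\le\frac{\log H}{4\log C_0}.
\end{equation}
In particular $2C_1\log\ell\le m=O(\log\ell)$.

\begin{lemma}\label{lem:trial}
There are constants $C_1\ge1$ and $c_1\ge1/C_1$, independent of $Q'$, with the following property. Let $(I_i,m_i)$ be finitely many trials with deterministic $m_i$, whose starting times $s_i$ are $({\cal Y}_t)$-stopping times. The probability that all are admissible, that all fail, and that $\alpha_{i+1}>\beta_i+d_i$ for each consecutive pair is at most $\prod_ie^{-c_1m_i}$.
\end{lemma}

\begin{proof}
Consider one failed admissible trial. By Lemma \ref{lem:clock}(a), $V_{\tau-1}\ge\beta+L-CH$, and so $\tau-s\ge H^4/2$. Thus all times in $[s,s+\ell^{10}]$ are regular, and Lemma \ref{lem:slow} applies. Let $O$ be the block containing $X_s$, and put
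\[
\rho=Be^{-(1/2-\eta)m},\qquad m'=\lceil(1+3\eta)m\rceil.
\]
The failure is of type I if the radius $\rho$ is not filled at any time $s'\in[s,s+\ell^{10}]$ with $V_{s'}\le\beta+d/2$. Otherwise it is of type II.

\emph{Step 1: failures of type I.} By Lemma \ref{lem:slow}, such a failure requires $V_{s+\ell^{10}}>\beta+d/2$. We claim that $(s,s+\ell^{10}]$ then contains a run of $m-1$ consecutive steps with $v_t\ge10\ell$, at the end of which the clock is at most $\beta+d/2$.

The times $s,\ldots,s+m-1$ are ticks in $I$. If the last $m-1$ of them do not form such a run, one of them, $t_0$, has $v_{t_0}<10\ell$. Since $d/2>\ell^{10}\sqrt H$, there is a first $t'\in(t_0,s+\ell^{10}]$ with $v_{t'}>\sqrt H$, and $V_{t'-1}\le\beta+d/2$. By Lemma \ref{lem:clock}(a) and (\ref{admissible}), $v_{t'-j}+\ell\ge H^{1/4}$ for $0\le j\le\min(m,t'-t_0)$. Hence $t'-t_0>m$, and the $m-1$ steps before $t'$ form the required run.

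During the run $u_t\ge8\ell$. By Lemma \ref{lem:clock}(d), each of its steps has the following property: the reference gap is shorter than $e^{-\ell}$, both its endpoints have weight at least $2$, and ${\cal A}_*$ holds. Call any step with this property a bisection. Let $p=\eta/2$, and let $\Psi_t=((g^-)^p+(g^+)^p)/J_{0,t}^p$ after step $t$. A uniform cut decreases $(g^-)^p+(g^+)^p$ on average by
\[
\frac p{1+p}\,\frac{(g^-)^{1+p}+(g^+)^{1+p}}{g^-+g^+}\ge\frac p{2(1+p)}\big((g^-)^p+(g^+)^p\big).
\]
Lemmas \ref{lem:basic}(c) and \ref{lem:cut} therefore give
\begin{equation}\label{contract}
\EE\left[\frac{\Psi_t}{\Psi_{t-1}}1_{\{t\ {\rm is\ a\ bisection}\}}\,\Big|\,{\cal F}_{t-1}\right]\le(1+o(1))\Big(1-\frac p{2(1+p)}\Big)\le e^{-p(1-\eta)/2}.
\end{equation}

By (\ref{lower}), the image of $\hat O$ still contains members on both sides of the reference solution when the run begins. The last step of the run makes at least $k'$ copies of each endpoint of the reference gap. Since $\rho$ is not filled, the first $m-2$ steps must have multiplied $\Psi$ by at least $ce^{-p(1/2-\eta)m}$. For a fixed offset of the run from $s$, Markov's inequality and (\ref{contract}) bound the conditional probability of $m-2$ such bisections by $Ce^{-p\eta m/2}$. There are at most $\ell^{10}$ offsets, and the run of one trial ends before the next trial starts. By successive conditioning, for $C_1$ large, any given subfamily of the trials has only type I failures with probability at most $\prod e^{-cm_i}$.

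\emph{Step 2: a failure of type II forces an exceptional position of $X_s$.} Let $\sigma$ be the first time at which the image of $\hat O$ has length at least one. Let $\eta'>0$ be a small constant. Call $x\in O$ exceptional if it is within $Be^{-\eta'm}$ of an endpoint of $O$, or if
\begin{equation}\label{fast}
|\Phi_{s,\sigma+m'}([x-\rho,x+\rho])|>1.
\end{equation}
Suppose that the failure is of type II, with $\rho$ filled at time $s'$, and that $X_s$ is not exceptional. For a sufficiently large integer constant $C_2$ put
\[
t_1=\sigma+\Big\lceil\eta m+\frac{\log\sqrt H}{\log\kappa}\Big\rceil+C_2,\qquad
t_2=\sigma+m'+\Big\lfloor\frac{\log(\sqrt d/\ell)}{\log\kappa}\Big\rfloor.
\]
If $C_1$ is large, (\ref{admissible}) gives
\[
t_2-t_1\ge(1+2\eta)m-C\log(\ell^3H/|I|)\ge(1+\eta)m.
\]

The image of $[X_s-\rho,X_s+\rho]$ is shorter than $e^{-H^2/2}$ at time $s'$. By (\ref{large}), it has length at most $C\sqrt d/\ell\le\sqrt H$ up to time $t_2$. So (\ref{lower}) and $N_t\le M$ imply
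\[
V_t\le V_{s'}+L+3\ell+Cd/\ell^2\le\sup I^+\qquad\mbox{for }t\le\min(t_2,n).
\]
Since $\tau\le n$ and $V_\tau>\sup I^+$, it follows that $t_2<\tau$.

At time $\sigma$, the image of $O$ extends at least $ce^{-\eta'm}$ to each side of the reference solution, by (\ref{distort}). If $\eta'$ is small, (\ref{expand}) and (\ref{large}) show that it extends more than $4\sqrt H$ to each side at time $t_1$. It then contains at least $M/2$ members, and its length is at most a power of $\ell$. Since $O$ contained fewer than $k$ members, (\ref{upper}) gives $V_{t_1}\ge\alpha+L-8\ell$. All times in $[t_1,t_2]$ are thus ticks in $I^+$, contradicting the failure. Hence $X_s$ is exceptional.

\emph{Step 3: failures of type II.} The definition of exceptional points applies to every block with $B<1$, and it is ${\cal Y}_s$-measurable. Let $U(O)$ be the union of the intervals $[x-\rho,x+\rho]$ over the exceptional $x\in O$. We claim that
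\begin{equation}\label{small}
|U(O)|\le Ce^{-cm}B.
\end{equation}
Points near the endpoints of $O$ clearly contribute no more than this. By (\ref{distort}), $\Phi_{s,\sigma}'$ is comparable to $1/B$ on the $\rho$-neighborhood of $\hat O$, whose image has bounded length. If (\ref{fast}) holds, then (\ref{distort}) also gives $\Phi_{s,\sigma+m'}'\ge c/\rho$ on all of $[x-\rho,x+\rho]$. On the image of this interval at time $\sigma$ we obtain from (\ref{eta}) that
\[
\Phi_{\sigma,\sigma+m'}'\ge ce^{(1/2-\eta)m}>e^{(\lambda+\eta)m'}.
\]
Now (A2) proves (\ref{small}).

Call a block flat if $B<1$ and $\pi_s$ varies by at most a factor $2$ on the $B$-neighborhood of $\hat O$. By (\ref{loglip}) and (E1), the block containing $X_s$ in a failed trial is flat. Take a subfamily of the trials and number it consecutively. A chain of length $i$ is a sequence of flat blocks $O_1,\ldots,O_i$ at the times $s_1\le\cdots\le s_i<\infty$ such that
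\[
\hat O_{h+1}\subset\Phi_{s_h,s_{h+1}}(U(O_h))\qquad\mbox{for }h<i.
\]

If all these trials have type II failures, the blocks containing the reference solution form a chain. Indeed, trial $h$ fills its radius $\rho$ before time $s_{h+1}$. At time $s_{h+1}$, the image of each half of $[X_{s_h}-\rho,X_{s_h}+\rho]$ contains more than $2k$ members. This follows from (\ref{lower}) if the image has length at most one, and from regularity otherwise. The two images therefore cover $\hat O_{h+1}$, and they lie in the image of $U(O_h)$ by Step 2.

Let $\Sigma_i$ be the sum of $\PP(X_{s_i}\in U(O_i)\mid{\cal Y}_{s_i})$ over all chains of length $i$. By flatness and (\ref{small}), each term is at most $Ce^{-cm_i}\PP(X_{s_i}\in\hat O_i\mid{\cal Y}_{s_i})$. Almost every point lies in at most three enlargements. Hence $\Sigma_1\le Ce^{-cm_1}$ and
\[
\Sigma_{i+1}\le Ce^{-cm_{i+1}}\sum_{\mbox{\scriptsize chains of length }i}\PP(X_{s_i}\in U(O_i)\mid{\cal Y}_{s_{i+1}})
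\]
on $\{s_i\le s_{i+1}<\infty\}$, while $\Sigma_{i+1}=0$ elsewhere. The tower property gives $\EE[\Sigma_{i+1}]\le Ce^{-cm_{i+1}}\EE[\Sigma_i]$. The expectation of the last $\Sigma_i$ bounds the probability that the whole subfamily has type II failures. This probability is therefore at most $\prod e^{-cm_i}$.

Finally, split the trials according to the type of failure, and bound the probability of each splitting by the geometric mean of the bounds from Steps 1 and 3. The sum over all splittings is at most $\prod_i2e^{-cm_i/2}\le\prod_ie^{-c_1m_i}$. Enlarging $C_1$ ensures $c_1C_1\ge1$.
\end{proof}

Lemma \ref{lem:trial} says that a group of ticks grows each time the clock advances by $L$. It remains to show that such groups reach every position. The construction below is in the spirit of the block arguments for oriented percolation \citep{durrett84}, but uses no result from that theory.

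\begin{theorem}\label{thm:track}
In the setting of Section \ref{sec2}, assume (A1) and (A2) with $\lambda<1/2$. There are constants $b$ and $n_0$, depending only on the model, such that the following holds for all $n\ge n_0$ and all $M\ge\exp((\log n)^b)$. With probability at least $1-1/n$, the ET filter (\ref{ET}) satisfies
\[
x_1^a<X_t<x_M^a\qquad\mbox{and}\qquad{\cal E}_t\le(\log n)^b
\]
at all times $1\le t\le n$.
\end{theorem}

\begin{proof}
We show that $\PP(E\cap\{\tau\le n\})\le8n\ell^{-\ell}$ for a suitable $Q'$. Applying this with the horizon $2n$, the theorem follows from Lemma \ref{lem:clock}(a) and (c) with $b=11Q'$.

Choose an integer $Q\ge3+7C_1\log(1+C_0)$ and put
\begin{gather*}
m_0=\lceil6C_1\log\ell\rceil,\qquad m_*=\lceil C_1(Q+12)\log\ell\rceil,\qquad \Gamma=\ell^{Q+3},\\
h_1=H\ell^{-2},\qquad h_2=H\ell^{-Q},\qquad h_3=H\ell^{-Q-8}.
\end{gather*}
Take $Q'$ so large that $h_3/2\ge\ell^{13}\sqrt H$ and $2m_*\le\log H/(4\log C_0)$. A trial with $|I|\le\ell H$ and $m\le2m_*$ is then admissible if $|I|\ge h_1/2$ and $m\ge m_0$, and also if $|I|\ge h_3/2$ and $m\ge m_*$.

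If $\tau\le n$, then $(V_{\tau-1},V_{\tau-1}+H]$ contains an interval $Z=[\zeta,\zeta+H/8]$ with $\zeta\in(H/8)\mathbb{Z}$ whose distance from $L\mathbb{Z}$ is at least $H/8$. This interval contains no tick. There are at most $8n$ possibilities for $Z$. Fix one, and let $F$ be the event that $E$ holds, $\tau\le n$ and $Z\subset(V_{\tau-1},V_{\tau-1}+H]$. It suffices to prove $\PP(F)\le\ell^{-\ell}$.

Let $j_*=\lfloor\zeta/L\rfloor$. By position $x$ in generation $j$ we mean the clock value $\zeta+x-(j_*-j)L$. Thus $Z$ occupies the positions $[0,H/8]$ in generation $j_*$.

\emph{Lineages.} A lineage starts from a pair $(I,m)$ and repeats the following in each generation before $j_*$. If $m\ge2m_*$, reset $m$ to $m_*$ and, provided $|I|>h_3$, replace $I$ by a closed half containing the most ticks. Then perform the trial $(I,m)$ and pass to $(I^+,m^+)$. On $F$, the property that $I$ contains at least $m$ ticks persists until a trial fails, provided $\sup I^+\le\sup Z$ throughout.

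We use lineages with initial values $h_3\le|I|\le(m_*+1)H$ and $m\in\{m_0,m_*\}$. Resets then occur after boundedly many generations, and each trial multiplies $|I|$ by at most $1+2/\ell$. After $O(\log\ell)$ generations, the lineage therefore satisfies $h_3/2\le|I|\le2h_3$ and $m\ge m_*$ forever. Until then its right endpoint advances in position by at most the initial length. Afterwards both endpoints advance by at most $h_3$ per generation. The left endpoint never retreats by more than $\ell^2$ per generation.

\emph{Offspring.} Suppose that $F$ holds and that $[x,x+2h_3]$ contains two ticks, in a generation before $j_*$. Measure $V_t$ as a position in this generation. From the second tick on, Lemma \ref{lem:clock}(a) shows that $V_t-x+\ell$ grows by a factor of at most $1+C_0$ per step. By the choice of $Q$, the interval $[x+h_2,x+h_1]$ then contains at least $m_0$ ticks. We call the lineage started from $([x+h_2,x+h_1],m_0)$ the offspring at $x$.

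\emph{Attempts.} We make $\ell$ attempts to place ticks in $Z$. Attempt $i$ aims at the position $x_i=H/8-iH/(16\ell)$.

If $j_*\le\ell\Gamma$, attempt $i$ consists of a single main lineage, started in generation $0$ from $([x_i,x_i+h_3],m_*)$. On $F$ this interval contains at least $m_*$ ticks, by Lemma \ref{lem:clock}(e). In particular, $F$ is empty if $j_*=0$.

If $j_*>\ell\Gamma$, the main lineage of attempt $i$ starts in generation $j_*-(\ell+1-i)\Gamma$ from
\[
\big([-\ell H,\,-\ell H+(m_*+1)H],\ m_*\big).
\]
On $F$ this interval contains at least $m_*$ ticks, because $v_t\le H$ before $\tau$. Run it for $\ell$ generations. Then repeat the following until the left endpoint $x$ of the main lineage is at least $x_i$. Start the offspring at $x$ and run both lineages for $\ell$ generations. If the offspring's interval now contains its prescribed number $m$ of ticks, it replaces the main lineage; otherwise it is discarded. The attempt is abandoned after $Q$ consecutive discards. Once $x\ge x_i$, the main lineage continues alone.

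Unless the attempt is abandoned, any $Q$ consecutive repetitions advance $x$ by at least $h_2/2$. So $x_i$ is reached within $\Gamma$ generations, and before the next attempt starts.

In both cases $\ell\Gamma h_3\le h_1$ bounds the subsequent drift. All intervals of attempt $i$, extended by $d$ on the right, lie to the left of $x_i+4h_1$. After arrival they lie to the right of $x_i-h_1$. An offspring stays to the right of the extended interval of its main lineage, because $h_2$ is much larger than $\ell h_3$. Hence all trials are admissible, have $\sup I^+\le\sup Z$, and are separated as required in Lemma \ref{lem:trial}. Their order is deterministic: by generation, then by decreasing $i$, with the main lineage before its offspring.

\emph{Counting failures.} An attempt that is not abandoned ends with an interval inside $Z$. On $F$ this interval has no ticks. Every attempt therefore contains either a failed trial of its main lineage, or a failed trial in each of $Q$ consecutive offspring.

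Label a trial by its attempt, its generation, its role as main lineage or offspring, its value of $m$, and the at most three binary decisions on replacement and halving that its attempt makes in that generation. For a fixed label, the interval is determined by the ticks of earlier generations, so its starting time is a $({\cal Y}_t)$-stopping time. There are at most $\ell$ labels for each attempt, generation and role.

Main trials have $e^{-c_1m}\le\ell^{-Q-12}$, and offspring trials have $e^{-c_1m}\le\ell^{-6}$. Lemma \ref{lem:trial} and a union bound over the labels of the failed trials give
\[
\PP(F)\le\Big(\ell\Gamma\cdot\ell\cdot\ell^{-Q-12}+\Gamma\,(\ell\cdot\ell\cdot\ell^{-6})^Q\Big)^\ell\le\ell^{-\ell}. \qedhere
\]
\end{proof}

The threshold depends on the expansion per transform, so it can be crossed by performing more transforms. Repeated assimilation of an observation with inflated variance is familiar from \cite{emerick13}. We use the following exact splitting. Let $\omega_{t,1},\ldots,\omega_{t,q}$ be independent standard Gaussians with average $\bar\omega_t$. Replace $y_t$ by the $q$ values $y_t+\sqrt q\,(\omega_{t,i}-\bar\omega_t)$, and assimilate them one after another by (\ref{ET}) with error variance $q$. The product of their likelihoods is proportional to the original likelihood. No noise is added to the members, and no further model evaluations are needed.

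\begin{corollary}\label{cor}
Assume (A1) and (A2) with any $\lambda$. The ET filter with $q$-fold splitting satisfies the conclusion of Theorem \ref{thm:track} if $q>2\lambda$. If $q<2\lambda$, it diverges as in Theorem \ref{thm:div} whenever $M\le e^{(\lambda-q/2-\varepsilon)n}$.
\end{corollary}

\begin{proof}
The errors $\xi_t+\sqrt q\,(\omega_{t,i}-\bar\omega_t)$ are jointly Gaussian with covariance $1+q(\delta_{ij}-1/q)=q\delta_{ij}$, so they are independent. The split filter is thus the ET filter for the model with $q-1$ identity maps inserted after each $f_t$. This model satisfies (A1) and (A2) with exponent $\lambda/q$. Apply the two theorems with horizon $qn$.
\end{proof}

\section{Conclusions}

For scalar expanding models with a Gaussian prior and Gaussian observations, the monotone ensemble transform compensates for an expansion by any factor below $\sqrt e$ per transform, and for no larger factor. Below this threshold it tracks the reference solution for $n$ cycles with quasi-polynomially many members, whereas every resampling filter needs exponentially many. This gives a rigorous reason to take barycenters of the optimal coupling rather than to sample from it.

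Theorem \ref{thm:track} bounds the state estimation error up to a power of $\log n$. It does not assert that the ensemble approximates the Bayesian posterior over this horizon. We do not know whether polynomially many members suffice, or what happens at $\lambda=1/2$. The proofs use the ordering of the real line, and the corresponding threshold for systems such as Lorenz-63 remains open.

\end{document}
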